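# The Adwords Problem on a Day of Unknown Length: The Optimal Ratio at a Typical Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When queries arrive in random order and bids are small, a search engine can earn a $1-\epsilon$ fraction of the optimal revenue, provided it knows the number $m$ of queries. Devanur and Hayes, who proved this, also exhibited two values of $m$ that no algorithm can serve at once. We ask whether ignorance of $m$ hurts only at a few unlucky values, or at a typical one.

We give the exact answer. When the competitive ratio is averaged over any distribution of $m$ that is spread smoothly on a logarithmic scale, its optimal value tends to $\rho\approx0.8985$ as the spread grows. One rule attains this for all such distributions: always act as if a $1/e$ fraction of the queries has been seen. No algorithm does better, even if it knows everything except $m$.

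We also prove two results about guarantees that hold for every $m$. No ratio above $\sqrt3/2$ is possible, and the factor of extra traffic needed to make up for not knowing $m$ is exactly $e$.

**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]: Miscellaneous

**General Terms:** Algorithms, Theory

**Keywords:** Online, Adwords, Random Permutation, Unknown Horizon, Pacing

## 1. INTRODUCTION

A search engine that sells queries to budgeted bidders must decide when to pass over the highest bid. If a bidder will exhaust her budget anyway, a query that others also want is better sold to them. Whether she will exhaust it depends on how many queries are still to come.

Devanur and Hayes [6] showed that, under random arrivals, these decisions can be learned from the first $\epsilon m$ of the $m$ queries. They also showed that $m$ must be known. In their two-bidder example, every algorithm loses a constant fraction of the revenue either at $m=100$ or at $m=200$.

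That example is fragile, since the conflict disappears when $m$ is much smaller or much larger. An algorithm that does not know $m$ traces out a whole revenue curve. The example leaves open whether this curve can follow the optimal one almost everywhere, with occasional dips. We study the question in the following model.

> There are $n$ bidders with known budgets $B_1,\dots,B_n$. An adversary fixes a pool of $N$ queries, where query $q$ carries bids $u_{1q},\dots,u_{nq}\ge0$. The queries arrive in uniformly random order, and each is given at once to at most one bidder. A bidder pays the sum of her winning bids, capped at her budget.
>
> The day ends without warning after $m\le N$ queries. The *horizon* $m$ is independent of the order. The algorithm knows neither $m$ nor $N$.

The case $m=N$ is the model of [6] with $m$ hidden. Our proofs also apply to i.i.d. queries from an unknown distribution.

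There are at least three ways to measure the cost of not knowing $m$:

1. The competitive ratio at a typical $m$.
2. The competitive ratio at the worst $m$.
3. The extra traffic needed to match the optimum at every $m$.

We determine the first and the third exactly, and we show that the second is strictly smaller than the first.

### 1.1 Our Results and Techniques

Let $\mathrm{ALG}(m)$ be the algorithm's expected revenue from the first $m$ queries, and let $\mathrm{OPT}(m)$ be the expected offline optimum on those queries. Write $r(m)=\mathrm{ALG}(m)/\mathrm{OPT}(m)$, and let $b$ be the largest bid. As in [6], we assume only that the optimum is large compared with $b$. For $0<\epsilon<1$, the condition is

$$\frac{\mathrm{OPT}(m)}{b}\ \ge\ \frac{25n}{\epsilon^2}. \tag{1}$$

A *prior* is a bounded random variable $T\ge1$. It is *$\gamma$-smooth* if, for every real $s$, the total variation distance between $\ln T$ and $\ln T+s$ is at most $\gamma|s|$. This holds whenever $\ln T$ has a unimodal density bounded by $\gamma$. For example, the log-uniform prior on $[m_0,\Lambda m_0]$ has $\gamma=1/\ln\Lambda$.

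Define $L\approx1.6566$ and $\rho$ by

$$\frac1L-\frac1{e^L-1}=\frac1e,\qquad \rho=\frac{e^{L/e}\,(1-e^{-L})}{L}\approx0.8985. \tag{2}$$

The left side of the first equation decreases from $1/2$ to $0$ on $(0,\infty)$, so $L$ is well defined.

Our algorithm, Pace($\theta$), solves the offline problem on the queries seen so far, with all budgets multiplied by $\theta$. It then follows that solution on the current query. Our main result is the following pair of theorems.

**THEOREM 1.** *Let $T$ be a $\gamma$-smooth prior, and suppose that (1) holds for every possible value of $m=\lceil T\rceil$. Then Pace($1/e$) satisfies*

$$\mathbf E\,r(m)\ \ge\ \exp\big(\mathbf E\ln r(m)\big)\ \ge\ (1-\epsilon)\,e^{-0.3\gamma}\,\rho .$$

**THEOREM 2.** *For every $\epsilon>0$ there is a $\gamma>0$ with the following property. For every $\gamma$-smooth prior $T$ and all sufficiently large $M$, there is an instance on which every algorithm has*

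$$\mathbf E\,r(\lceil MT\rceil)\le\rho+\epsilon .$$

*The instance satisfies (1) at every possible value of $\lceil MT\rceil$.*

The factor $M$ only makes the day long enough for bids to be small, and it does not affect smoothness. So $\rho$ is the right constant for every sufficiently smooth prior, under both the arithmetic and the geometric mean.

The algorithm uses no information about the prior. Moderate spread already gives a useful bound: for a log-uniform prior spanning a factor of $100$, the guarantee exceeds $0.84(1-\epsilon)$.

The same methods give two results about all horizons at once.

**THEOREM 3.** *For every $\epsilon>0$ there are an instance and finitely many horizons, all satisfying (1), such that every algorithm has $r(m)\le\sqrt3/2+\epsilon$ at one of them.*

**THEOREM 4.** *Pace($1$) satisfies $\mathrm{ALG}(\lceil em\rceil)\ge(1-\epsilon)\mathrm{OPT}(m)$ whenever (1) holds and $\lceil em\rceil\le N$.*

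*Conversely, for every $C<e$ there is a $\delta>0$ with the following property. For every $\epsilon>0$, there is an instance on which every algorithm has $\mathrm{ALG}(\lceil Cm\rceil)\le(1-\delta)\mathrm{OPT}(m)$ for some $m$ satisfying (1).*

All our impossibility results hold for randomized algorithms that know the pool, its order, and the prior. The proofs rest on three ideas.

- Under Pace($\theta$), the queries between times $e^{-1/\theta}m$ and $m$ fit within the budgets, up to noise. So the revenue is at least an average of offline optima at nearby horizons.
- Some of those horizons exceed $m$ and some fall short of it. We reweight the average so that these displacements cancel on a logarithmic scale. The cost of reweighting is an entropy, and its best value is $\ln\rho$.
- We construct a self-similar market in which queries are handed from small bidders to larger ones as the horizon grows. Its dual solution is explicit, and three choices of its parameters give the three impossibility results.

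### 1.2 Other Related Work

The algorithm of Mehta, Saberi, Vazirani and Vazirani [10] does not use $m$, and is $(1-1/e)$-competitive for small bids in any order. Goel and Mehta [7] proved the same ratio for the greedy algorithm in random order. Mirrokni, Oveis Gharan and Zadimoghaddam [11] showed that the algorithm of [10] achieves $0.76$ in random order, under mild size assumptions. This is the best published guarantee we know of that does not use $m$, whether for worst or for typical horizons.

Balseiro, Kroer and Kumar [4] studied unknown horizons in general resource allocation, where rewards need not equal consumption. They use time-varying spending targets. They show that the optimal worst-case ratio tends to zero roughly as $1/\log\Lambda$ when the horizon is known within a factor $\Lambda$. Known horizon distributions are treated in [1, 2, 3]. Weighting each period by the probability of reaching it, as we do in Lemma 9, is standard in that literature.

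Our algorithm is that of Kesselheim, Radke, Tönnis and Vöcking [9] with one change. At step $j$ they scale the budgets by $j/m$, whereas we scale them by a constant. We also borrow their device of revealing the permutation backwards. We sum sampling errors over bidders by Cauchy–Schwarz, as in [6].

Guo, Wu and Yiu [8] study average performance over stopping times for a different problem, contract scheduling. The constant in Theorem 4 recalls the ratio $e$ for randomized online bidding [5], though we do not use that result.

## 2. ALGORITHM

For a set $S$ of queries and $0<\theta\le1$, let $\mathrm{LP}(S,\theta)$ denote the following program, and also its value:

$$\begin{aligned}
\max\quad&\sum_{i}\sum_{q\in S}u_{iq}x_{iq}\\
\text{s.t.}\quad&\sum_{q\in S}u_{iq}x_{iq}\le\theta B_i\quad\text{for all } i,\\
&\sum_i x_{iq}\le1\quad\text{for all } q\in S,\qquad x\ge0.
\end{aligned}$$

This value is at least the best integral revenue from $S$ with budgets $\theta B_i$, because the allocation of an overspent bidder can be scaled down.

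Fix a rule for choosing an optimal solution that depends only on the multiset of bid vectors and treats identical vectors identically. Averaging over identical vectors ensures the latter. Let $S_j$ be the set of the first $j$ queries.

**Algorithm 2.1:** PACE($\theta$)

> **for** $j\leftarrow1,2,\dots$ until the day ends:
>
> 1. Observe the bids $u_{ij}$ on the $j$th query.
> 2. Let $x$ be the chosen optimal solution of $\mathrm{LP}(S_j,\theta)$.
> 3. Give the query to bidder $i$ with probability $x_{ij}$.

The dual of $\mathrm{LP}(S_j,\theta)$ minimizes

$$\sum_i\alpha_i\theta B_i+\sum_{q\in S_j}\max_i u_{iq}(1-\alpha_i)$$

over $\alpha\in[0,1]^n$. This is the training objective of [6] for a sample fraction $\theta$. By complementary slackness, the winner maximizes the weighted bid $u_{ij}(1-\alpha_i)$. Thus Pace($1/e$) behaves at every step as though a training phase, lasting a $1/e$ fraction of the day, had just ended.

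## 3. COMPETITIVE ANALYSIS

We compare both the algorithm and the optimum with a deterministic curve. For real $t\ge0$, let $F(t)$ be the value of the program above on the whole pool, with $\theta=1$ and with the query constraints replaced by $\sum_i x_{iq}\le t/N$.

Since $t$ appears only on the right-hand side, $F$ is concave and nondecreasing. Also $0\le F(t)\le bt$. Hence $F$ is $b$-Lipschitz and $F(t)/t$ is nonincreasing. The expectation of an optimal solution of $\mathrm{LP}(S_m,1)$ is feasible for $F(m)$, so

$$\mathrm{OPT}(m)\le\mathbf E\,\mathrm{LP}(S_m,1)\le F(m). \tag{3}$$

The analysis has two steps:

- Bound $\mathrm{ALG}(m)$ from below by a moving average of $F$ (Lemma 6).
- Compare that moving average with $F$ at a typical point (Lemma 7).

We will use one elementary estimate twice. Suppose that random variables $Y_i$ and $\bar Y_i$ satisfy

$$0\le\bar Y_i\le c_i,\qquad \mathbf E(Y_i-\bar Y_i)=0,\qquad \mathbf E(Y_i-\bar Y_i)^2\le b\,\mathbf E\bar Y_i .$$

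Then, with $Z=\sum_i\mathbf E\bar Y_i$,

$$\mathbf E\sum_i\min\{c_i,Y_i\}\ \ge\ Z-\tfrac12\sqrt{nbZ}. \tag{4}$$

Indeed, $\min\{c_i,Y_i\}\ge\bar Y_i-(\bar Y_i-Y_i)^+$. The last term has expectation $\frac12\mathbf E|Y_i-\bar Y_i|\le\frac12\sqrt{b\,\mathbf E\bar Y_i}$. Summing over $i$ by Cauchy–Schwarz gives (4).

**LEMMA 5.** *The expected integral optimum on $S_j$ with budgets $\theta B_i$ is at least*

$$\theta F(j/\theta)-\tfrac12\sqrt{nbF(j)} .$$

**Proof:** Let $x$ be optimal for $F(j/\theta)$. Give each $q\in S_j$ to bidder $i$ with probability $x_{iq}\theta N/j$, using independent coins. Let $Y_i$ be the sum of the bids that $i$ wins, and let $\bar Y_i=\mathbf EY_i$. Then $\bar Y_i=\theta\sum_qu_{iq}x_{iq}\le\theta B_i$, and $\sum_i\bar Y_i=\theta F(j/\theta)\le F(j)$.

The contributions of the $j$ positions to $Y_i$ lie in $[0,b]$. Their covariances are nonpositive, because we sample without replacement. Thus $\mathrm{Var}(Y_i)\le b\bar Y_i$, and (4) applies with $c_i=\theta B_i$. □

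Define the moving average

$$I_\theta(t)=\int_0^1F\big(te^{-x/\theta}/\theta\big)\,dx .$$

**LEMMA 6.** *For every $m$, Pace($\theta$) satisfies*

$$\mathrm{ALG}(m)\ge I_\theta(m)-2b-\theta^{-1}\sqrt{nbF(m)} .$$

**Proof:** Let $j_0=\lceil me^{-1/\theta}\rceil$. All sums over $j$ in this proof run over $j_0<j\le m$, so

$$\sum_j\frac1j\le\ln\frac m{j_0}\le\frac1\theta. \tag{5}$$

Let $y_{ij}\le\theta B_i$ be the total spending of bidder $i$ in the solution computed at step $j$. It is a function of $S_j$, and $\sum_iy_{ij}=\mathrm{LP}(S_j,\theta)$. Let $P_{ij}$ equal $u_{ij}$ if $i$ wins query $j$, and $0$ otherwise. Put

$$Y_i=\sum_jP_{ij},\qquad\bar Y_i=\sum_j y_{ij}/j .$$

By (5), $\bar Y_i\le B_i$. Whatever happened up to time $j_0$, bidder $i$ pays at least $\min\{B_i,Y_i\}$ in total.

Condition on $S_j$, and on the queries and coins of all steps after $j$. This determines $P_{il}$ and $y_{il}$ for every $l>j$. Query $j$ is still uniform in $S_j$, so $P_{ij}$ has conditional mean $y_{ij}/j$. The differences $P_{ij}-y_{ij}/j$ therefore have mean zero and are uncorrelated across $j$. Hence

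$$\mathbf E(Y_i-\bar Y_i)^2\le\sum_j\mathbf EP_{ij}^2\le b\,\mathbf E\bar Y_i .$$

Now (4) gives $\mathrm{ALG}(m)\ge Z-\frac12\sqrt{nbZ}$, where $Z=\sum_j\mathbf E\,\mathrm{LP}(S_j,\theta)/j$.

By (3) and (5), $Z\le F(m)/\theta$. By Lemma 5 and (5),

$$Z\ge\sum_jf(j)-\frac1{2\theta}\sqrt{nbF(m)},\qquad\text{where } f(t)=\frac{\theta F(t/\theta)}t .$$

The function $f$ is nonincreasing and at most $b$. So

$$\sum_jf(j)\ge\int_{j_0+1}^{m+1}f(t)\,dt\ge\int_{me^{-1/\theta}}^mf(t)\,dt-2b=I_\theta(m)-2b,$$

where the last step substitutes $t=me^{-x/\theta}$. Each of the two square-root errors is at most $\frac1{2\theta}\sqrt{nbF(m)}$, and the lemma follows. □

In $I_\theta(m)$, the argument of $F$ exceeds $m$ on a $\theta\ln(1/\theta)$ fraction of the interval. This fraction is largest at $\theta=1/e$, which motivates our choice. From now on we write

$$I(t)=I_{1/e}(t)=\int_0^1F(te^{1-ex})\,dx .$$

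Since $F(\lambda t)\ge\min\{1,\lambda\}F(t)$, every $t$ satisfies

$$I(t)\ge(2/e-e^{-e})F(t)\ge\tfrac23F(t). \tag{6}$$

The first inequality is tight when $F$ is linear up to $t$ and constant afterwards. But a curve cannot bend this sharply at every scale, and the next lemma quantifies the gain.

**LEMMA 7.** *If $F\not\equiv0$ and $T$ is a $\gamma$-smooth prior, then*

$$\mathbf E\ln\frac{I(T)}{F(T)}\ge\ln\rho-0.3\gamma .$$

**Proof:** Let $X$ be independent of $T$, with density $\omega(x)=Le^{-Lx}/(1-e^{-L})$ on $[0,1]$. By (2), $\mathbf EX=1/e$, and therefore

$$-\mathbf E\ln\omega(X)=\frac Le+\ln\frac{1-e^{-L}}L=\ln\rho .$$

Put $\xi=1-eX$. Then $\mathbf E\xi=0$, and

$$\mathbf E\xi^2=e^2\Big(\frac1{L^2}-\frac{e^L}{(e^L-1)^2}\Big)\approx0.54<0.6 .$$

Let $\varphi(y)=\ln F(e^y)$. For fixed $t$ we have $I(t)=\mathbf E\big[F(te^\xi)/\omega(X)\big]$. Jensen's inequality gives

$$\ln I(t)\ge\mathbf E\,\varphi(\ln t+\xi)+\ln\rho. \tag{7}$$

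Since $F$ is nondecreasing and $F(t)/t$ is nonincreasing, the right derivative $\varphi'$ takes values in $[0,1]$. Let $p=\mathbf E\varphi'(\ln T)$. Smoothness gives $|\mathbf E\varphi'(\ln T+s)-p|\le\gamma|s|$ for every real $s$. Integrating in $s$, we obtain

$$\mathbf E\,\varphi(\ln T+s)\ge\mathbf E\,\varphi(\ln T)+ps-\gamma s^2/2 .$$

Set $s=\xi$ and average over $\xi$. The linear term vanishes, and the quadratic term is at most $0.3\gamma$. Together with (7), this proves the lemma. □

**Proof of Theorem 1:** Let $\eta=\epsilon/5$. By (1) and (3), $nb\le\eta^2F(m)$. Lemma 6 and (6) give

$$\mathrm{ALG}(m)\ge I(m)-(2\eta^2+e\eta)F(m)\ge(1-3\eta^2-4.1\eta)\,I(m).$$

Moreover, $I(m)\ge I(T)$ and $F(T)\ge F(m)-b\ge(1-\eta^2)\mathrm{OPT}(m)$. Since $\eta<1/5$,

$$r(m)\ge(1-4\eta^2-4.1\eta)\frac{I(T)}{F(T)}\ge(1-\epsilon)\frac{I(T)}{F(T)} .$$

Take logarithms and apply Lemma 7. The first inequality of the theorem is Jensen's. □

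By (6), the same calculation shows that $r(m)\ge\frac23(1-\epsilon)$ at every individual horizon satisfying (1).

**Proof of the first part of Theorem 4:** Let $m'=\lceil em\rceil\le3m$. Then $I_1(m')\ge F(m'/e)\ge F(m)$ and $F(m')\le3F(m)$. With $\eta=\epsilon/5$, Lemma 6 gives

$$\mathrm{ALG}(m')\ge(1-2\eta^2-\sqrt3\,\eta)F(m)\ge(1-\epsilon)\mathrm{OPT}(m).\qquad\square$$

## 4. A SELF-SIMILAR MARKET

To match Theorem 1, we need a conflict between short and long days at every scale. We obtain it by letting one query interest a chain of bidders. Later bidders in the chain bid less, but their budgets last longer.

### 4.1 The construction

Fix an integer $J\ge2$ and a real number $g>0$ with $g\ne1$. Define

$$H_l=\sum_{j=1}^l|g^j-1|,\qquad R=\frac{H_J}{H_{J-1}}>1 .$$

For every integer $i$, let $\beta_i=g^{-i}$ if $g>1$, and $\beta_i=-g^{-i}$ if $g<1$. In both cases $\beta_i$ is strictly decreasing in $i$. We will use the identities

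$$\beta_i-\beta_l=g^{-l}|g^{l-i}-1|\quad(i\le l),\qquad |g^J-1|=(R-1)H_{J-1}=(1-1/R)H_J. \tag{8}$$

The bidders are numbered $1-J,\dots,K$, and bidder $i$ has budget $g^i$. Let $V_k=\sum_{i=1-J}^kg^i$.

Generate a random bid vector $u$ as follows. At step $0$, a uniformly random $i\in\{1-J,\dots,0\}$ becomes the *holder* and bids $u_i=Jg^i$. At each step $k=1,\dots,K$, independently with probability $1-1/R$, bidder $k$ replaces the current holder $i$ and bids

$$u_k=u_i\,\frac{(\beta_{k-J}-\beta_i)^+}{\beta_{k-J}-\beta_k}. \tag{9}$$

Former holders keep their bids, and everyone else bids zero. Let $h(k)$ be the holder after step $k$.

**LEMMA 8.** *For $0\le k\le K$:*

*(a) $\mathbf E\big[u_i\mathbf 1\{h(k)=i\}\big]=g^iR^{-k}$ for every bidder $i\le k$;*

*(b) $\mathbf E\max_iu_i(\beta_{k-J}-\beta_i)^+=H_JR^{-k}$.*

**Proof:** We prove (a) by induction, the case $k=0$ being immediate. For $i<k$, step $k$ multiplies the expectation by $1/R$. For $i=k$, by (8) and (9), the expectation is

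$$(1-1/R)\,R^{1-k}\,\frac{\sum_{i<k}g^i(\beta_{k-J}-\beta_i)^+}{\beta_{k-J}-\beta_k}
=\frac{(R-1)R^{-k}H_{J-1}}{g^{-k}|g^J-1|}=g^kR^{-k}.$$

For (b), put $f_i(z)=u_i(z-\beta_i)^+$. Let $i<l$ be consecutive holders. We claim that $f_i\le f_l$ for $z\le\beta_{l-J}$, and that $f_i\ge f_l$ for $z\ge\beta_{l-J}$.

By (9), the two functions agree at $\beta_{l-J}$. If their common value is zero, then $u_l=0$, and the claim follows because $f_i$ is nonnegative and nondecreasing. Otherwise $u_i>u_l>0$, and the lines $u_i(z-\beta_i)$ and $u_l(z-\beta_l)$ cross at $\beta_{l-J}$. Taking positive parts preserves their order, which proves the claim.

Now take $z=\beta_{k-J}$. Along the sequence of holders, $f_i(z)$ is nondecreasing up to $h(k)$ and nonincreasing afterwards. So $h(k)$ attains the maximum. By (a) and (8), its expected value is

$$R^{-k}\sum_{i\le k}g^i(\beta_{k-J}-\beta_i)^+=H_JR^{-k}.\qquad\square$$

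We turn this distribution into a pool. Let $\Omega$ be the finite set of outcomes of the process, and let $M\ge1$. For each outcome, multiply its bid vector by its probability and by $|\Omega|/M$. The pool contains equally many copies of each resulting query, enough to cover all horizons considered below. For a uniformly random query from the pool, both expectations in Lemma 8 are simply divided by $M$.

By Lemma 8(a), giving each query to its $h(k)$ shows that $F(MR^k)\ge V_k$. If $J,g,K$ are fixed and $M\to\infty$, then $b\to0$, while $n$ and the budgets stay fixed. Lemma 5 with $\theta=1$ then yields

$$\mathrm{OPT}(m)\ge(1-o(1))V_k\qquad\text{for all } m\ge MR^k \text{ and } 0\le k\le K. \tag{10}$$

In particular, (1) holds for all $m\ge M$ once $M$ is large.

### 4.2 A bound for every algorithm

Fix an integer $0\le s<J$ and a real number $C>0$. Let $m_k=\lceil CMR^k\rceil$, and put

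$$\Gamma=|g^{J-s}-1|-C\,|g^J-1|\,R^{-s}.$$

Consider a window of $W$ consecutive indices $a,\dots,a'$ within $\{0,\dots,K-s\}$. For $k$ in the window, define

$$z_k=\beta_{k+s-J}-\beta_{a'+s},\qquad\mu_k=z_k-z_{k+1}>0,$$

with the convention $z_{a'+1}=0$. In what follows, the constants hidden by $O(\cdot)$ depend only on $J$, $g$ and $C$.

**LEMMA 9.** *Every algorithm satisfies*

$$\sum_{k=a}^{a'}\mu_k\big(V_k-\mathrm{ALG}(m_k)\big)\ge W\Gamma-O(1).$$

**Proof:** Let period $a$ consist of the first $m_a$ queries. For $k>a$, let period $k$ consist of queries $m_{k-1}+1,\dots,m_k$. A payment collected in period $k$ has weight $z_k$ in the sum $\sum_k\mu_k\mathrm{ALG}(m_k)$.

Give the budget of bidder $i$ the price $p_i=\min\{z_a,(\beta_i-\beta_{a'+s})^+\}\ge0$. Whichever term attains this minimum, we have

$$z_k\le p_i+(\beta_{k+s-J}-\beta_i)^+ .$$

Bidder $i$ pays at most $g^i$ in total. Each query produces at most one payment, which is at most the corresponding bid. The query in any fixed position is uniform in the pool. So Lemma 8(b), applied at index $k+s$, gives

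$$\sum_k\mu_k\mathrm{ALG}(m_k)\le\sum_ip_ig^i+\sum_k\frac{|\text{period }k|}M\,H_JR^{-k-s}.$$

Period $a$ contributes $O(1)$ to the last sum. Each later period has at most $CMR^k(1-1/R)+1$ queries. Using (8) and $\sum_kR^{-k}=O(1)$, we obtain

$$\sum_k\mu_k\mathrm{ALG}(m_k)\le\sum_ip_ig^i+WC\,|g^J-1|\,R^{-s}+O(1). \tag{11}$$

On the other hand, $\sum_k\mu_kV_k=\sum_{i\le a'}g^iz_{\max\{i,a\}}$. We subtract $\sum_ip_ig^i$ from this, one bidder at a time.

- A bidder $i<a$ contributes $g^i(z_a-p_i)\ge0$.
- A bidder $a\le i\le a'$ contributes $g^i(z_i-p_i)\ge g^i(\beta_{i+s-J}-\beta_i)=|g^{J-s}-1|$.
- Each of the $s$ bidders $a'<i\le a'+s$ contributes $-p_ig^i\ge-|1-g^{i-a'-s}|=-O(1)$.
- All remaining bidders have $p_i=0$.

Hence $\sum_k\mu_kV_k-\sum_ip_ig^i\ge W|g^{J-s}-1|-O(1)$. Combining this with (11) proves the lemma. □

**COROLLARY 10.** *Let $g>1$ and $C=1$, and put $\bar r_k=\min\{1,\mathrm{ALG}(m_k)/V_k\}$. For every algorithm and every window,*

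$$\frac1W\sum_{k=a}^{a'}\bar r_k\le\sigma+O(1/W),\qquad\text{where }\ \sigma=\frac{1+(g^J-1)R^{-s}}{g^{J-s}} .$$

**Proof:** We have $V_k\le g^k/(1-1/g)$. For $k<a'$ we have $\mu_k=(1-1/g)g^{J-s-k}$, so $\mu_kV_k\le g^{J-s}$. Also $\mu_{a'}\le g^{J-s-a'}$, so $\mu_{a'}V_{a'}=O(1)$.

Since $V_k-\mathrm{ALG}(m_k)\le V_k(1-\bar r_k)$ and $0\le\bar r_k\le1$, Lemma 9 gives

$$g^{J-s}\sum_k(1-\bar r_k)\ge W\Gamma-O(1).$$

Finally, $\sigma=1-\Gamma/g^{J-s}$. □

### 4.3 Choosing the parameters

**Proof of Theorem 2:** Take $C=1$, $g=e^{L/J}$ and $s=\lfloor J/e\rfloor$. As $J\to\infty$,

$$\frac{H_{J-1}}J\to\int_0^1(e^{Lx}-1)\,dx=\frac{e^L-1}L-1=\frac{e^L-1}e,$$

where the last equality is (2). By (8), $J(R-1)\to e$, and so $R^s\to e$. Therefore

$$\sigma\to e^{L/e-L}\Big(1+\frac{e^L-1}e\Big)=e^{L/e-L}\,\frac{e^L-1}L=\rho .$$

We now pass from windows to a smooth prior. Let $k(T)=\lfloor\log_RT\rfloor+1$, and choose $K\ge\max k(T)+W+s$. If the algorithm is not defined beyond the largest possible horizon, let it discard all later queries.

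Multiplying $T$ by $R^l$ adds $l$ to $k(T)$. It changes the law of $T$ by at most $\gamma l\ln R$ in total variation. Since $\bar r_k\in[0,1]$, Corollary 10 gives

$$\mathbf E\,\bar r_{k(T)}\le\mathbf E\,\frac1W\sum_{l=0}^{W-1}\bar r_{k(T)+l}+\gamma W\ln R\le\sigma+O(1/W)+\gamma W\ln R .$$

For $m=\lceil MT\rceil$ and $k=k(T)$, we have $MR^{k-1}\le m\le m_k$. Also $V_{k-1}\ge V_0\ge Jg^{1-J}$, so

$$V_k=gV_{k-1}+g^{1-J}\le(g+1/J)V_{k-1}.$$

Using (10), $\mathrm{ALG}(m)\le\mathrm{ALG}(m_k)$ and $r(m)\le1$, we get $r(m)\le(1+o(1))(g+1/J)\,\bar r_k$. Thus

$$\mathbf E\,r(m)\le(1+o(1))\,(g+1/J)\,\big(\sigma+O(1/W)+\gamma W\ln R\big).$$

Choose $J$ large, then $W$ large, and then $\gamma$ small, so that the product of the last two factors is at most $\rho+\epsilon/2$. These choices depend only on $\epsilon$. The prior then determines $K$, and every sufficiently large $M$ gives the theorem. □

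**Proof of Theorem 3:** Take $C=1$, $J=2$, $s=1$ and $g=1+\sqrt3$. Then $R=g+2$, and

$$\sigma=\frac{g^2+g+1}{g(g+2)}=\frac{6+3\sqrt3}{6+4\sqrt3}=\frac{\sqrt3}2 .$$

Let $K=W$. By Corollary 10, some $k<W$ has $\bar r_k\le\sqrt3/2+O(1/W)$. By (10), $r(m_k)\le(1+o(1))\bar r_k$. Choose $W$ large and then $M$ large. □

**Proof of the second part of Theorem 4:** Fix $C'$ with $C<C'<e$. Apply Section 4.2 with $C'$ in place of $C$, and with $s=J-1$. As $g\to0$ we have $H_l\to l$, so

$$\Gamma\to1-C'(1-1/J)^{J-1}.$$

This limit is positive for large $J$. Fix $J$ and $g<1$ with $\Gamma>0$.

Use the window $0,\dots,K-s$, with $K$ so large that the right side of Lemma 9 is at least $1$. Define $\delta$ by $2\delta=1/\sum_k\mu_kV_k$. It does not depend on $M$. By Lemma 9, every algorithm has $\mathrm{ALG}(m_k)\le(1-2\delta)V_k$ for some $k$.

Let $m=\lceil MR^k\rceil$. For large $M$ we have $\lceil Cm\rceil\le m_k$, and (10) gives

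$$\mathrm{ALG}(\lceil Cm\rceil)\le(1-2\delta)V_k\le(1-\delta)\mathrm{OPT}(m).\qquad\square$$

## 5. CONCLUSION AND OPEN PROBLEMS

The loss found by Devanur and Hayes is not confined to exceptional horizons. In the worst market, it averages just over ten percent of the revenue under every sufficiently smooth prior. Planning at each step for $e$ times the traffic seen so far is an optimal response. Several questions remain.

- We have not determined the optimal ratio at the worst horizon. Is the bound $\sqrt3/2$ of Theorem 3 tight? We conjecture that it is.
- At an individual horizon, our analysis of Pace($1/e$) gives only about $2/3$, which is below the $0.76$ of [11]. Can one algorithm be optimal both at typical horizons and at the worst one?
- What is the optimal ratio for a known prior that is not widely spread, such as a geometric distribution?
- Pace re-solves a linear program at every step, whereas the algorithm of [6] learns its weights once. How large an average ratio can be achieved with weights that never change?

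## 6. REFERENCES

[1] R. Alijani, S. Banerjee, S. Gollapudi, K. Munagala, and K. Wang. Predict and match: Prophet inequalities with uncertain supply. *Proc. ACM Meas. Anal. Comput. Syst.*, 4(1), 2020.

[2] A. Aouad and W. Ma. A nonparametric framework for online stochastic matching with correlated arrivals. In *EC*, 2023. arXiv:2208.02229.

[3] Y. Bai, O. El Housni, B. Jin, P. Rusmevichientong, H. Topaloglu, and D. P. Williamson. Fluid approximations for revenue management under high-variance demand. *Management Science*, 69(7), 2023.

[4] S. R. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. In *SIGMETRICS*, 2023. arXiv:2206.13606.

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4), 2008.

[6] N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

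[7] G. Goel and A. Mehta. Online budgeted matching in random input models with applications to adwords. In *SODA*, 2008.

[8] D. Guo, J. Wu, and S. M. Yiu. Are exponential schedules best on average? arXiv:2605.09781, 2026.

[9] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014. arXiv:1311.2578.

[10] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. Adwords and generalized online matching. *J. ACM*, 54(5), 2007.

[11] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam. Simultaneous approximations for adversarial and stochastic online budgeted allocation. In *SODA*, 2012.
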